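# RANDOM EDGE can need exp(Ω(n/log n)) steps on sparse cubic objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An abstract objective function on the $n$-dimensional cube has a unique local minimum in every face. We construct one that is a polynomial of degree three, with each variable in a bounded number of monomials, on which RANDOM EDGE from a random vertex makes $\exp(\Omega(n/\log n))$ steps with high probability. The exponent is optimal up to the logarithm. The best published bound, with no restriction on the function, is $\exp(\Omega(\sqrt{n\log n}))$. Degree three is necessary: for quadratic abstract objective functions with each variable in a bounded number of monomials, the expected number of steps is at most $\exp(O(\sqrt n\log n))$.

## 1 Introduction

The pivot rule RANDOM EDGE moves from a vertex of a polytope to a uniformly random neighbor of smaller objective value. On the cube $\{0,1\}^n$ it is also the most basic randomized local search: among the bits whose flip decreases a function $f$, flip a random one.

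**Abstract objective functions.** Suppose that $f$ takes different values at adjacent vertices, and direct each edge towards the smaller value. If every face has exactly one sink, then $f$ is called an *abstract objective function*, or *completely unimodal* [3, 15], and the orientation is an acyclic unique-sink orientation (AUSO). The minimum can then be reached from any vertex in at most $n$ improving steps. The question is how badly RANDOM EDGE can miss these short paths.

**Known bounds.** Matoušek and Szabó [11] constructed AUSOs on which it makes $\exp(\Omega(n^{1/3}))$ steps, and pointed to $\exp(\sqrt n)$ as a level that would be hard to pass substantially. Hansen and Zwick [5] reached $\exp(\Omega(\sqrt{n\log n}))$, which to our knowledge is the largest published bound. An upper bound of about $1.8^n$ is proved in [4]. For actual linear programs, Friedmann, Hansen, and Zwick [2] obtained $\exp(\Omega(n^{1/4}))$. Recently Baligács, Disser, and Mosis [1] showed that every algorithm needs $n^{\Omega(\log n)}$ queries on some AUSO.

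**Local functions.** The orientations in [11] involve exponentially many random choices, and the direction of an edge may depend on almost all coordinates. The functions studied in local search, in spin systems, and in models of evolution [6] are usually sums of terms with few variables each. Among such functions there are examples in which all improving paths from some vertex to a local minimum are exponentially long (see, e.g., [8]), but these cannot be completely unimodal. Kaznatcheev and Vazquez Alferez [7] studied completely unimodal quadratic polynomials. They proved that RANDOM EDGE is polynomial on a large subclass, which contains those with a triangle-free interaction graph.

One might hope that locality and complete unimodality together make the algorithm fast, or at least much faster than exhaustive search. We show that they do not.

**Theorem 1** *There are constants $c>0$ and $B$ with the following property. For all sufficiently large $n$ there is a completely unimodal polynomial of degree three on $\{0,1\}^n$, with integer coefficients of $O(n)$ bits and with each variable in at most $B$ monomials, on which RANDOM EDGE from a uniformly random vertex makes at least $\exp(cn/\log n)$ steps with probability at least $1-1/n$.*

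Such an example cannot be quadratic, whatever bounded-degree interaction graph one uses.

**Theorem 2** *Let $f$ be a completely unimodal polynomial of degree at most two on $\{0,1\}^n$, in which each variable shares a monomial with at most $D$ others, $1\le D<n$. From any starting vertex, the expected number of steps of RANDOM EDGE is at most $n^{O(\sqrt{Dn})}$.*

**The method.** From [11] we take the idea of a gadget that is kept away from its sink by activity in other coordinates. From [2] we take the idea of a binary counter made of gadgets that move slowly in one direction and quickly in the other. In these constructions every digit is protected by coordinates of its own. Making $t$ digits reliable for $2^t$ steps in this way costs roughly $t$ coordinates per digit, which explains the square root.

We store all digits together in a codeword of an erasure code, so that individual symbols are allowed to fail. A symbol then costs only $O(\log t)$ coordinates. The main task is to build the decoder into the objective function without creating a second sink in any face. Its AND gates require cubic terms, and Theorem 2 shows that such terms cannot be avoided.

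**Remarks and further work.**

1. We do not know whether the logarithm in Theorem 1 can be removed for polynomials of this kind. The constant $B$ is large, and we have not optimized it.

2. Theorem 2 is subexponential for $D=o(n/\log^2n)$. It leaves dense quadratic polynomials open.

3. We do not claim that our orientations are realizable by linear programs.

## 2 Preliminaries and networks

**Preliminaries on AUSOs.** We use three standard facts. For the first two see [3, 15] or [7, Propositions 3 and 4], and for the third see [14].

- **(U1)** If adjacent vertices have different values and no 2-face has two sinks, then $f$ is completely unimodal.
- **(U2)** In an AUSO, every vertex of a face has a directed path to the sink of that face which changes each coordinate at most once.
- **(U3)** In a face of an AUSO, every set of its coordinates is the set of outgoing directions of exactly one vertex.

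For a variable $v$, let $\partial_vf=f|_{v=1}-f|_{v=0}$. The *target* $v^*$ is 1 if $\partial_vf<0$ and 0 if $\partial_vf>0$. A 2-face can have two sinks only if, within that face, each of its two variables influences the target of the other. A variable *rises* when it changes from 0 to 1 and *falls* when it changes back.

**Networks.** We describe functions by their targets. Let $K$ be a large constant. A *network* has three kinds of Boolean variables: followers, nodes, and cells.

The target of a *follower* is a Boolean function of at most two followers or nodes, its *inputs*.

The *nodes* form an acyclic digraph in which each has at most two parents and at most two children. A node is an *OR node*, an *AND node*, or a *fork*. AND nodes and forks have exactly two children, called *twins*, which have no other parent. We write $a'$ for the twin of $a$.

Every node $a$ has $K$ *cells* $y_{a,1},\dots,y_{a,K}$. It also has a *control* $c_a$, which is either the constant 1 or a follower that controls no other node. We say that $a$ is *powered* if $\pi_a=a\wedge y_{a,K}$ is 1. A twin $a$ is *selected* if $\sigma_a=c_a\wedge\neg c_{a'}$ is 1. A node $a$ is *fed* if $\phi_a=1$, where

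$$
\phi_a=\begin{cases}
c_a\wedge\bigwedge_b\pi_b&\text{if all parents $b$ of $a$ (possibly none) are OR nodes,}\\
\pi_b\vee(\sigma_a\wedge b\wedge a')&\text{if the parent $b$ is a fork,}\\
\pi_b\vee(\sigma_a\wedge\neg a')&\text{if the parent $b$ is an AND node.}
\end{cases}
$$

Let $\eta_a$ be the conjunction of the children of $a$ if $a$ is an AND node, and their disjunction otherwise. With $y_{a,0}=0$, the targets are

$$
a^*=\phi_a\vee\eta_a\vee y_{a,1}\vee\dots\vee y_{a,K},\qquad
y_{a,j}^*=a\wedge(\phi_a\vee y_{a,j-1}).
$$

Thus power flows from parents to children, while children hold their parents at 1.

We impose two requirements. First, the followers and nodes have a linear order in which twins are consecutive, each follower comes after its inputs, and each node comes after its parents and its control. Second, each variable is an input of at most four followers. Larger fan-out is provided, without further mention, by binary trees of followers that copy their input.

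Two variables are *neighbors* if one occurs in the rule for the other. For large $K$, every variable has at most $5K$ neighbors.

**Lemma 3** *The targets of a network with $n$ variables are those of a completely unimodal polynomial of degree at most three. Its coefficients are integers of $O(n)$ bits, and each variable occurs in a number of monomials bounded in terms of $K$.*

**Proof.** In the three cases of the definition of $\phi_a$, put

$$
\ell_a=\begin{cases}
1-2c_a+2\sum_b(1-b\,y_{b,K}),\\
5-2c_a+2c_{a'}-2b-2a'-8b\,y_{b,K},\\
1-2c_a+2c_{a'}+2a'-8b\,y_{b,K}.
\end{cases}
$$

The value of $\ell_a$ is odd and at most 7, and it is negative exactly if $\phi_a=1$.

We make a list of terms. It begins with one *penalty* for each node, children before parents:
$$(1-a)\Big(\hat\eta_a+\sum_jy_{a,j}\Big).$$
Here $\hat\eta_a$ is the product of the children for an AND node, and their sum otherwise. Then we go through the linear order and append the following terms.

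- For a follower $v$, the term $v(1-2v^*)$.
- For a node $a$ without a twin, the term $a\ell_a$.
- For two twins, the term $a\ell_a+a'\ell_{a'}\pm2aa'$, with $+$ below a fork and $-$ below an AND node. Its derivatives in $a$ and $a'$ are $\ell_a$ and $\ell_{a'}$.
- Directly after the term of a node $a$, the terms $y_{a,j}(\ell_a-8y_{a,j-1})$ for $j=1,\dots,K$.

Call the list $T_1,\dots,T_M$. We have $M\le2n$, all terms have degree at most three, and their derivatives are integers of absolute value at most some constant $A$. Let $f=\sum_j(A+1)^{M-j}T_j$. Then $\partial_vf$ has the sign of the first nonzero $\partial_vT_j$.

A follower first occurs in its own term, which gives the right target. A cell of $a$ first meets the penalty of $a$, with derivative $1-a$, and then its own term. This also gives the right target.

A node $a$ first meets its own penalty. That derivative is negative if $\eta_a$ or a cell of $a$ is 1, and zero otherwise. Next come the penalties of its parents, with derivatives $1-b$ or $(1-b)a'$. These are nonnegative, and they are positive only if $\phi_a=0$. The next derivative is $\ell_a$. So $f$ has the prescribed targets, and its derivatives never vanish.

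By (U1), it remains to exclude mutual influence in a 2-face. Because of the linear order, only three kinds of pairs occur in each other's rules.

- *A node $a$ and its cell $y_{a,j}$.* If $a$ influences the cell, then $\phi_a\vee y_{a,j-1}=1$, so $a^*=1$ throughout the face.
- *Two twins.* At least one is not selected, and its target ignores the other.
- *A child $a$ and its parent $b$.* If $a$ influences $b^*$, then $y_{b,K}=0$. Moreover, $a'=0$ if $b$ is a fork, and $a'=1$ if $b$ is an AND node. In every case $\phi_a=0$ throughout the face, so $b$ does not influence $a^*$. □

**Continuous time.** We give each variable an independent Poisson clock of rate 1. When its clock rings, the variable takes its target value. The resulting sequence of changes is distributed exactly as the walk of RANDOM EDGE.

A node $a$ is *tidy* if $a\ge\eta_a$ and $a\ge y_{a,j}$ for all $j$.

**Lemma 4** *A tidy node can rise only while it is fed. Once all children of $a$ are permanently tidy, $a$ is permanently tidy from its next ring on.*

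**Proof.** A tidy node of value 0 has target $\phi_a$, which proves the first claim. Any node $a$ is tidy just after its ring, and it cannot fall while $\eta_a$ or one of its cells is 1. A cell of $a$ rises only if $a=1$. A tidy child rises only if it is fed. This requires $a=1$, unless $a$ is an AND node whose other child is 0. □

**Wires, ladders, and regular clocks.** A *wire* is a sequence of followers in which the first copies an input and every other one copies its predecessor. A *ladder* is a path $a_1,\dots,a_h$ of OR nodes in which $a_{i+1}$ is the only child of $a_i$, has no other parent, and has control 1, and in which $a_h$ has no child. Its *top* is $a_1$. Its *draining order* is
$$y_{a_1,1},\dots,y_{a_1,K},\ y_{a_2,1},\dots,y_{a_h,K},\ a_h,\dots,a_1.$$

Given distinct variables $v_1,\dots,v_h$ and a time $s$, let $\tau_0(s)=s$, and let $\tau_i(s)$ be the first ring of $v_i$ after $\tau_{i-1}(s)$. The *passage time* of the sequence is $\tau_h(s)-s$.

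We take $K+1$ divisible by 70. At *scale* $m$, one *unit* of time is $L=(K+1)m/70$. A set of variables is *regular at scale $m$* in a time interval if the following holds for all starting times in that interval.

- Every path of at most $4m$ of these variables in the neighbor graph has passage time less than $L$.
- Every initial segment of a wire in the set, and every draining order of a ladder in the set, has a passage time that differs from its length by less than $L$.

**Lemma 5** *Let $K$ be sufficiently large. Consider $\nu$ variables whose wires and draining orders have length at most $200L$. They fail to be regular at scale $m$ in a given interval of length $T$ with probability at most $3\nu(T+3)e^{-m}$.*

**Proof.** Since $\tau_h(s)$ is monotone in $s$, it suffices to check integer starting times with tolerance $L/2$. For a fixed start, the passage time is a sum of $h$ independent exponential variables of mean 1.

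For $h\le4m$, it exceeds $L/2$ with probability at most $2^{4m}e^{-L/4}$. There are at most $\nu(5K)^{4m}$ paths, and $(10K)^{4m}e^{-L/4}\le e^{-m}$ for large $K$.

For $h\le200L$, Chernoff's bound shows that a deviation of $L/2$ has probability at most $2e^{-L/3200}\le2e^{-m}$. There are at most $\nu$ sequences of this second kind. □

We now fix $K$. From here on, times are measured in units. Our arguments always deduce the present from the past. So if the hypotheses of a statement hold only up to some moment, its conclusions hold up to that moment.

**Lemma 6** *Suppose that the variables involved are regular at scale $m$.*

*(a) (Settling) Let each variable $v$ of a set $V$ have a rank in $\{1,\dots,4m\}$ and an intended value. Suppose that throughout $[s,s']$ the target of $v$ is its intended value whenever its neighbors of smaller rank in $V$ have theirs. Then all of $V$ has the intended values throughout $[s+1,s']$.*

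*(b) (Wires) If the input of a wire is constant in $[s,s')$, then its $i$th follower has that value in $[\tau_i(s),\tau_i(s'))$. In particular, a change of the input at time $s$, with no other change within two units, appears as a single change of follower number $jL$ in $(s+j-1,s+j+1)$.*

*(c) (Ladders) Consider a ladder with $\lambda m$ nodes, $\lambda\in\{1,2\}$. If its top is fed throughout $[s,s']$, where $s'\ge s+1$, then the top is 1 throughout $[s+1,s'+70\lambda-1]$. If its top is unfed throughout $[s,s']$, then all its nodes and cells are 0 throughout $[s+70\lambda+1,s']$.*

**Proof.** (a) Let $s_v$ be the first ring of $v$ after $s$ and after the times $s_u$ of all its neighbors $u\in V$ of smaller rank. By induction, $v$ has its intended value in $[s_v,s']$. Moreover, $s_v-s$ is the passage time of a path with increasing ranks, so it is less than one unit.

(b) Every ring of the $i$th follower in $[\tau_i(s),\tau_i(s'))$ lies between $\tau_{i-1}(s)$ and $\tau_{i-1}(s')$. The claim follows by induction on $i$.

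(c) Give $a_i$ rank $2i-1$ and its cells rank $2i$. By (a), the whole fed ladder is 1 in $[s+1,s']$.

Let $v_1,v_2,\dots$ be the draining order, which has length $70\lambda L$. For $i\ge2$, the target of $v_i$ is 1 as long as $v_{i-1}$ and all later variables are 1. Suppose that some $v_i$ falls between $s'$ and $\tau_i(s')$, and take the earliest such event. It is a ring of $v_i$, so $i\ge2$ and it precedes $\tau_{i-1}(s')$. Then $v_{i-1}$ and all later variables are still 1, a contradiction. The top comes last in the order, and the first claim follows.

If the top is unfed, then $v_i$ has target 0 whenever all earlier variables are 0. This gives the second claim. □

## 3 A counter and a simpler construction

We describe a counter with $t$ digits that keeps its state in two registers. It works at scale $m=Ct$, where $C$ is a sufficiently large constant. We shall use it with two kinds of registers.

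**The digits.** The counter has an input follower $\rho$. Let $\tilde\rho$ be the end of a wire of length $50L$ with input $\rho$. For $1\le i\le t$ there are two forks $z_i^0,z_i^1$ without parents, called *roots*, and a follower $e_i$, the $i$th *digit*. With $e_{t+1}=0$, we set
$$e_i^*=z_i^0\wedge z_i^1,\qquad (c_{z_i^\beta})^*=\neg\tilde\rho\vee[e_{i+1}=\beta].$$

For a number $N=\sum_ie_i2^{i-1}$, let
$$Z(N)=\{z_i^\beta:\ \beta=e_{i+1}\text{ or }e_i=1\}.$$
For $N>0$, let $j$ be the position of its lowest digit 1. Put $x_N=z_j^{1-e_{j+1}}$ and $Z^-(N)=Z(N)\setminus\{x_N\}$. Note that $Z^-(N)\subseteq Z(N-1)$. To subtract one, the counter will hold the roots of $Z^-(N)$ at 1 and let $x_N$ fall.

**The signals.** The *beat* is a follower $\kappa$ with $\kappa^*=\rho\wedge e_1$. It is the input of a wire of length $150L$. Let $W[i,j]$ be a follower whose target is the exclusive or of followers number $iL$ and $jL$ of this wire. We use only $10\le j-i\le80$.

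Suppose that the changes of $\kappa$ are at least 97 units apart. By Lemma 6(b), a change at time $s$ then makes $W[i,j]$ rise once, within two units of $s+i$, and fall once, within two units of $s+j$.

The children of a root $x$ are OR nodes $p_x$ and $q_x$. Their controls copy $W[10,40]$ and its negation, respectively. The node $p_x$ has a single child $P_x$, and $q_x$ has a single child $Q_x$. These children are the outputs of two registers $P$ and $Q$.

**Registers.** A *register* is a part of the network that comes after all of the above in the linear order. It has one output node for each root. It reads a *write* signal $w$, a *hold* signal $u$, and *data* followers $d_x$. Some of its states, all with outputs 0, are designated as *empty*. The two registers are connected as follows.

| Register | $w$ | $u$ | Data |
|---|---|---|---|
| $P$ | $W[20,30]$ | $W[20,100]$ | indicator of $Z(N)$ |
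| $Q$ | $W[70,80]$ | $W[70,150]$ | indicator of $Z^-(N)$ |

The data are computed from the digits by $O(t)$ followers, with $Z^-(0)=Z(0)$.

There is a *cycle at time $s$* if $w$ and $u$ rise within two units of $s$, $w$ falls within two units of $s+10$, $u$ falls within two units of $s+80$, and neither has any other change in $[s-5,s+85]$. A register *works* if it stays empty while $w=u=0$ and has the following property.

> **(R)** Suppose that there is a cycle at time $s$ and that the register is empty at time $s-5$. Suppose that throughout $[s-5,s+15]$ the data are the indicator of a set $Y$ and the parents of the outputs indexed by $Y$ are powered. Then these outputs are 1 throughout $[s+5,s+77]$, the other outputs are 0 throughout $[s-5,s+85]$, and the register is empty at time $s+85$.

The counter is *at rest* if $\rho$, $\kappa$, both wires, and the five signals are 0, the roots, their controls, and the digits are 1, and both registers are empty.

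**Proposition 7** *Suppose that all nodes are tidy, the counter is regular at scale $m=Ct$, and both registers work. Let $\rho$ rise when the counter is at rest, and then stay 1. Then $\kappa$ changes within one unit. It then changes $2^t-1$ more times, at intervals of between 97 and 107 units.*

**Proof.** All ranks below are $O(t+K)$, so Lemma 6(a) applies for large $C$. We show that for $N=2^t-1,\dots,0$ in turn, $\kappa$ changes to $e_1$ at a time $s$ with the following properties.

1. At time $s$ the digits represent $N$, the roots of value 1 are those of $Z(N)$, and the other roots have control 0.
2. For each $x\in Z(N)$, either $Q_x=1$ throughout $[s,s+35]$, or $c_x=1$ in that interval for as long as no root changes.
3. $P$ is empty at time $s+15$, and $Q$ is empty at time $s+65$.

These hold at the first change of $\kappa$, since $Z(2^t-1)$ consists of all roots and $\tilde\rho=0$ for at least 48 more units. From 51 units after that change on, $\tilde\rho=1$.

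Assume the three properties for some $N>0$, and shift time so that $s=0$. Let $\theta$ be the first later time at which a root changes. Before $\theta$ the digits and $\kappa$ are constant, and the data are correct from time 1 on. The roots outside $Z(N)$ are unfed, so by Lemma 4 none of them can be the first to change.

Let $x\in Z(N)$. By property 2 and tidiness, $x$ cannot be the first to change during $[0,35]$. During $[13,35]$ the twin $p_x$ is selected, and either $x$ is powered or $x=q_x=1$. Hence $p_x$ is powered during $[14,35]$. Now (R), applied to the cycle of $P$ at time 20, gives $P_x=1$ during $[25,97]$. By tidiness $x\ge p_x\ge P_x$, and so $\theta>97$.

It follows that the cycles of $P$ at time 20 and of $Q$ at time 70 take place in full. Indeed, a change of $\kappa$ after time 97 reaches their signals only after times 116 and 166, respectively.

During $[43,97]$ the twin $q_x$ is selected and $x=p_x=1$, so $q_x$ is powered during $[44,97]$. By (R), we have $Q_x=1$ during $[75,147]$ for all $x\in Z^-(N)$. These roots therefore stay 1 until time 147, while $Q_{x_N}=0$ during $[65,155]$.

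The register $P$ is empty at time 105. Suppose that $x=x_N$ has not fallen by then. It is unfed, $p_x$ is not selected, and $P_x=Q_x=0$. So the following settle to 0 in this order: the cells of $x$, the cells of $p_x$, the node $p_x$, the cells of $q_x$, the node $q_x$, and $x$. Thus $x_N$ falls at time $\theta\le106$, and by Lemma 4 it does not rise again while unfed.

Let $j$ be the position of the lowest digit 1 of $N$. The digit $e_j$ now falls. For $i=j-1,\dots,1$ in turn, the change of $e_{i+1}$ turns on the control of the one root of position $i$ that was 0. That root rises, the other one is held by $Q$, and so $e_i$ rises. Finally $\kappa$ changes. Each of these variables changes exactly once, and $\kappa$ does so at a time $s'\in[97,107]$.

Property 1 now holds for $N-1$. The newly risen roots have control 1, and the roots of $Z^-(N)$ are held by $Q$ until time $147\ge s'+35$. This is property 2. The registers are empty at times $105\le s'+15$ and $155\le s'+65$, respectively, and they stay empty until their next cycles. This is property 3. □

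**A simpler construction.** In a *ladder register*, the output for $x$ is the top of a ladder with $m$ nodes, and its control has target $w\wedge d_x$. The signal $u$ is ignored. The register is empty if the ladders, their top controls, and the copies of $w$ are 0.

A regular ladder register works. It clearly stays empty while $w=0$. In the situation of (R), an output outside $Y$ is never fed. An output in $Y$ is fed throughout $[s+3,s+8]$ and unfed from $s+13$ on. By Lemma 6(c), it is 1 in $[s+4,s+77]$, and its ladder is 0 from $s+84$ on.

We call a counter with two ladder registers a *battery*. It has $O(t^2)$ variables and produces $2^t$ beats, so by itself it does not pass the square root. We shall use many small batteries to maintain one large register.

## 4 The construction

**An erasure code.** We need a code whose decoder is a small *monotone* circuit. We take Spielman's recursive code [13] with the usual peeling procedure for erasures [10]. A word of length $4k$ with erasures is presented by $8k$ bits: bit $(j,\beta)$ is 1 if symbol $j$ is present and equals $\beta$.

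**Lemma 8** *There is $\delta>0$ such that for every power of two $k$ there are an encoder $E_k\colon\{0,1\}^k\to\{0,1\}^{4k}$ and a decoder with the following properties. Both are circuits of size $O(k\log 2k)$, depth $O(\log^22k)$, and bounded fan-in and fan-out. The decoder has only AND and OR gates. Given $E_k(d)$ with at most $\delta k$ erasures, it outputs $d$.*

**Proof.** We use standard expanders [12, 13]. There are constants $g\ge8$ and $\delta\in(0,1)$ such that for every even $h$ there is a bipartite graph with $h$ left vertices of degree at most $g$ and $h/2$ right vertices of degree at most $2g$, in which every left set $X$ with $|X|\le\delta h$ has at least $\frac34g|X|$ neighbors. At least $g|X|/2\ge4|X|$ of these have exactly one neighbor in $X$. Let $R_h$ map a word on the left side to the parities seen by the right vertices.

Suppose that a word has a set $X$ of at most $\delta h$ erasures, and that $b$ of its parities are erased too. In one *round* we recover each symbol that is the only erased neighbor of a known parity. If $|X|>b/2$, there are at least $2|X|$ such parities, so at least $2|X|/g$ symbols are recovered. After $O(\log h)$ rounds, at most $b/2$ erasures remain.

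Let $E_1(d)=(d,d,d,d)$ and
$$E_k(d)=(d,\,v,\,R_{2k}(v)),\qquad v=E_{k/2}(R_k(d)).$$
To decode, first use the last block to reduce the erasures in $v$ to at most $\delta k/2$. Then recover $R_k(d)$ recursively, and finally recover $d$ by rounds with $b=0$.

We represent every intermediate symbol $\alpha$ by two bits $\alpha^0,\alpha^1$, meaning "known to be 0" and "known to be 1". Sums are computed by $(\alpha\oplus\gamma)^\beta=(\alpha^0\wedge\gamma^\beta)\vee(\alpha^1\wedge\gamma^{1-\beta})$, and different derivations of a symbol are combined by OR. So a round is a monotone circuit of linear size and constant depth. The bounds follow by summing over the recursion. □

**The coded register.** Let $k=2t$ be a large power of two. By splitting gates and inserting unary OR gates, we arrange that the decoder has fan-in and fan-out at most two. We also arrange that the inputs of each AND gate are two OR gates used nowhere else, and that the outputs are OR gates used nowhere else.

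Each gate becomes a node of the same type, with the inputs of the gate as its children. Each of the $8k$ inputs of the decoder becomes a fork, called a *keeper*. We refer to all these nodes as *decoder nodes*.

For a decoder node $a$, let $\mathrm{val}_a(d)$ be its value in the decoder circuit on input $E_k(d)$ without erasures. A circuit of $O(k\log k)$ followers computes all these values from the data. The control of $a$ has target $w\wedge\mathrm{val}_a(d)$.

Put $t_0=2\log_2k$ and $m_0=Ct_0$. The two children of a keeper are the tops of ladders with $2m_0$ nodes. We divide the $4k$ positions of the code into $G=\lceil4k/\log_2k\rceil$ blocks of at most $\log_2k$ positions. Each block gets a battery with $t_0$ digits, built at scale $m_0$, whose input copies $u$. For every keeper of the block, the controls of its two children copy the beat of this battery and its negation, respectively.

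A *group* consists of a battery, the keepers of its block, their ladders, and the followers between them. The groups are disjoint and have $O(\log^2k)$ variables each. Hence the register has $O(k\log k)$ variables. In the linear order we place the batteries and all other followers first, then the decoder nodes from the outputs down, and then the keepers' ladders.

The register is *empty* if all batteries are at rest, and all other nodes and cells, the copies of $u$ and $w$, and the controls of the decoder nodes are 0. Units refer to the large scale $m=Ct$, unless we call them small.

**Lemma 9** *Suppose that all nodes are tidy and that the coded register is regular at scale $m$.*

*(a) If $w=u=0$ throughout $[s,s']$, then the register is empty throughout $[s+1,s']$, whatever its state at time $s$.*

*(b) Property (R) holds for a cycle at time $s$ if all but at most $\delta k/\log_2k$ groups are regular at scale $m_0$ in $[s-5,s+85]$.*

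**Proof.** (a) We apply Lemma 6(a) in the following order.

1. The copies of $u$ and $w$ and the controls of the decoder nodes become 0.
2. In each battery, the input, the beat, the wires, and the signals become 0. The root controls, roots, and digits become 1. The top controls of its ladders become 0, and the ladders drain. The battery is now at rest.
3. The controls of the keepers' children settle, so that one fixed child of each keeper is selected.
4. The cells of the decoder nodes become 0, from the outputs down.
5. For each keeper, the ladder of the unselected child drains, then the other ladder drains, and then the keeper becomes 0.
6. The remaining decoder nodes become 0, from the keepers up.

The largest rank is $O(\log^2k)\le4m$. No regularity at the small scale has been used.

(b) Call a decoder node *true* if $\mathrm{val}_a(d)=1$ for the indicator $d$ of $Y$, and *false* otherwise. The followers computing these values are correct in $[s-4,s+15]$, and the copies of $w$ are 0 outside $(s-2,s+13)$. So the controls of false nodes stay 0 throughout the cycle.

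We claim that no false node rises. By Lemma 4, the first one to rise would have to be fed. Its control is 0, so it would need a powered AND parent. But an AND parent of a false node is false, and hence still 0. This proves the claim. In particular, the outputs outside $Y$ stay 0.

Next, all true nodes are powered in $[s+3,s+8]$. This follows from Lemma 6(a), applied first to the controls and then from the outputs down. The parents of true outputs are powered by assumption. Within the decoder, every OR parent of a true node is true. If a true node has an AND parent, then either this parent is true or the node's twin is false. In the second case the twin and its control are 0, so the node is selected and fed.

Now take a true keeper in a regular group. The input of its battery rises once, before time $s+3$, and stays 1 until time $s+78$. By Proposition 7, the beat changes at times $s_1<s_2<\cdots$ that are between 97 and 107 small units apart. Since $2^{t_0}=k^2$ and $L=O(k)$, this continues until time $s+78$. In each interval $I_i$, from one small unit after $s_i$ until $s_{i+1}$, one child of the keeper is selected, and the two children alternate.

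Some $I_i$ lies within $[s+3,s+8]$. There the selected child is fed, because the keeper is powered. Whenever the selected child is fed throughout $I_i$, Lemma 6(c) keeps it at 1 for 139 more small units, which covers $I_{i+1}$. By tidiness the keeper stays 1 too, so the other child is fed throughout $I_{i+1}$. By induction, the keeper is 1 throughout $[s+3,s+78]$.

During this interval the keepers therefore present $E_k(d)$ with at most $\delta k$ erasures. By tidiness, each decoder node is at least the value of its gate on the current values of the keepers. Lemma 8 shows that the outputs in $Y$ are 1. Finally, by (a), the register is empty from time $s+83$ on. □

**Proof of Theorem 1.** Let $t$ be a large power of two. We take a counter with $t$ digits and two coded registers, and we add a *starter* at the beginning of the linear order.

The starter has $3\log_2t$ wires of length $200L$ with constant input 0. A binary tree of followers computes the OR of their ends. The result controls the top $a$ of a ladder with $m$ nodes, where $a$ has no parent. The input of the counter has target $\rho^*=\neg a$.

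This network has $O(t\log t)$ variables. Given $n$, we choose $t=\Theta(n/\log n)$ so that there are at most $n$ of them, and we pad with isolated followers of target 0. Lemma 3 supplies the polynomial. We consider the first $500+107\cdot2^t$ units of time and exclude three bad events.

*The network is not regular at scale $m$.* By Lemma 5, this has probability at most $2^te^{-Ct}t^{O(1)}=e^{-\Omega(t)}$.

*In some interval $[100j,100j+200]$, one of the registers has more than $\delta k/\log_2k$ groups that are not regular at scale $m_0$.* For one group and one interval, Lemma 5 bounds the probability of irregularity by $k^2e^{-m_0}$. This is at most $k^{-2/\delta}$ if $C\ge2/\delta$. Different groups have independent clocks, so for one register and one interval the probability is at most
$$2^G\big(k^{-2/\delta}\big)^{\delta k/\log_2k}=2^{G-2k}\le4^{-t}.$$
There are $O(2^t)$ intervals, which gives $O(2^{-t})$ in total.

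*The network is regular at scale $m$, but $c_a=0$ at some time in $[1,199]$.* Fix regular clocks and a time $s\in[1,199]$, and trace the value of $c_a$ backwards through the most recent rings. Every path in the tree has passage time less than one unit, so the trace reaches each of the wires. It cannot cross a whole wire in 199 units. Thus $c_a$ is the OR of $3\log_2t$ initial bits, one from each wire, at positions determined by the clocks. It is 0 with probability $t^{-3}$. It suffices to check time 1 and the rings of $c_a$, whose expected number is $O(t)$. So this event has probability $O(t^{-2})$.

For large $n$, the three probabilities sum to less than $1/n$. Suppose that none of the events occurs. Every directed path of nodes has at most $4m$ members, so by Lemma 4 all nodes are tidy from time 1 on. By Lemma 9, both registers work.

By Lemma 6(c), $a=1$ throughout $[2,268]$. From time 202 on it is unfed, so by Lemmas 6(c) and 4 it falls exactly once, by time 273. Hence $\rho=0$ throughout $[3,268]$. Afterwards $\rho$ rises once and stays 1.

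While $\rho=0$, the beat is 0 from time 4 on, both wires of the counter are 0 from time 155 on, and the signals are 0 from time 156 on. By then the root controls, roots, and digits are 1. By Lemma 9(a), the counter is at rest at time 157. Proposition 7 now shows that $\kappa$ changes $2^t$ times. Every change is a step of RANDOM EDGE, and $2^t=\exp(\Omega(n/\log n))$. □

## 5 Quadratic polynomials

Here we prove Theorem 2. Let $r=\lceil\sqrt{Dn}\rceil$. For a vertex $x$ other than the sink, let $\gamma(x)>0$ be the largest decrease of $f$ available within Hamming distance $3r$ of $x$. For a set $S$ of coordinates, let $F(x,S)$ be the face in which $S$ is fixed as in $x$. We show that after fixing few coordinates, $\gamma(x)$ accounts for a noticeable part of all the remaining improvement.

We begin with a familiar property of the sublevel sets, which are lopsided in the sense of Lawrence [9].

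**Lemma 10** *Let $f$ be completely unimodal, let $F$ be a face, and let $I$ be a set of coordinates of $F$. If every assignment to $I$ occurs at a vertex of $F$ of value at most $\theta$, then $F$ contains a subcube with coordinate set $I$ all of whose values are at most $\theta$.*

**Proof.** By (U3), some vertex $v$ has outgoing directions exactly $I$ in $F$. It minimizes $f$ among the vertices of $F$ that agree with it on $I$, so $f(v)\le\theta$. By (U3) again, it is the only source of its $I$-subcube, and hence the maximum there. □

**Lemma 11** *Let $f$ be as in Theorem 2, and let $x$ be a vertex other than the sink. There are a set $S_0$ of at most $6r$ coordinates and a family of at most $n$ sets of coordinates, each of size at least $r/D$, with the following property. If $S\supseteq S_0$ meets every set of the family, then*
$$f(x)-\min_{F(x,S)}f\le(8n^2)^r\gamma(x).$$

**Proof.** By complementing variables and subtracting a constant, we may assume $x=0$ and $f(0)=0$. We identify a vertex with its set of ones. For $0\le l\le r$, put
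$$\theta_l=(8n^2)^l\gamma(x),\qquad U_l=\{y:\ |y|\le r,\ f(y)\le\theta_l\}.$$
Call two variables *adjacent* if they share a monomial. A *pattern* is a nonzero assignment to a single variable or to two adjacent variables. There are at most $3Dn$ patterns. Let $\mathcal C_l$ be the set of patterns that occur at no vertex of $U_l$, and let $M_l\supseteq U_l$ be the set of all vertices that avoid these patterns. We claim that for $l<r$,
$$|f(y)|\le\theta_{l+1}\quad\text{for all }y\in M_l.\tag{1}$$

Consider a monomial $J_{ij}y_iy_j$. If one of its patterns belongs to $\mathcal C_l$, then $y_iy_j$ coincides on $M_l$ with $0$, $y_i$, or $y_j$. Otherwise all four assignments to $\{i,j\}$ occur in $U_l$, within a face through 0 of dimension at most $3r$. In this face $f\ge-\g, that is, f\ge-\gamma(x)\ge-\theta_l$. Lemma 10 gives an $\{i,j\}$-square with all values in $[-\theta_l,\theta_l]$, and hence $|J_{ij}|\le4\theta_l$.

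So on $M_l$ we can write $f$ as $\sum_ib_iy_i$ plus quadratic monomials with coefficients of absolute value at most $4\theta_l$. If $y_i$ is not identically 0 on $M_l$, then $y_i=1$ for some $y\in U_l$. Lemma 10, applied to the face spanned by 0 and $y$, gives an edge in direction $i$ inside $U_l$. Along it $f$ changes by at most $2\theta_l$, so $|b_i|\le4n\theta_l$. Summing the coefficients proves (1).

The sets $\mathcal C_l$ decrease with $l$, so $|\mathcal C_l\setminus\mathcal C_{l+1}|\le3Dn/r\le3r$ for some $l<r$. Fix this $l$, and let $S_0$ consist of the variables of the patterns in $\mathcal C_l\setminus\mathcal C_{l+1}$. Draw an arc from $j$ to $j'$ if the pattern $(y_j,y_{j'})=(1,0)$ is in $\mathcal C_l$. Let $H_j$ be the set of variables reachable from $j$, including $j$. Our family consists of those $H_j$ that have size at least $r/D$.

Let $S$ be as in the statement. By (U2), there is a directed path from 0 to the sink of $F(0,S)$ along which variables only rise. By (1), it suffices to show that this path stays in $M_l$.

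Suppose that it first leaves $M_l$ in a step from $y$ to $y\cup\{i\}$. Let $A$ be the union of the sets $H_j$ over those $j\in y$ that are adjacent to $i$. Each of these sets is contained in $y$, so it misses $S$ and has size less than $r/D$. Hence $|A|\le r-1$. Also $A\in M_l$, because $A\subseteq y$ and $A$ is closed under the arcs.

The vertices $A$ and $y$ agree on $i$ and on all variables adjacent to $i$. Therefore
$$f(A\cup\{i\})<f(A)\le\theta_{l+1},$$
and $A\cup\{i\}\in U_{l+1}$. For the same reason, $A\cup\{i\}$ contains the pattern of $\mathcal C_l$ that appeared in $y\cup\{i\}$. This pattern involves $i$ and is not in $\mathcal C_{l+1}$. So $i\in S_0\subseteq S$, although the path changes coordinate $i$, a contradiction. □

**Proof of Theorem 2.** The orientation is specified by linear inequalities $\pm\partial_if(y)\ge1$ in the coefficients of the monomials of $f$, up to scaling. The matrix of this system has entries $0,\pm1$. By Cramer's rule we may assume that the coefficients are integers with $n^{O(1)}$ bits.

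Choose each coordinate independently with probability $\min(1,D\ln(4n)/r)$. For a fixed $x$, the resulting set misses a member of the family in Lemma 11 with probability at most $1/4$. Its size exceeds $4r\ln(4n)$ with probability at most $1/4$. Taking $n+1$ independent samples and a union bound over $x$, we find at most $n+1$ sets of size at most $4r\ln(4n)$ such that, for each $x$, one of them meets every member of the family of $x$.

For each $x$, add its set $S_0$ to such a set, and let $F_x$ be the resulting face through $x$. The number of different faces $F_x$ is at most
$$(n+1)\cdot(n+1)^{6r}\cdot2^{6r+4r\ln(4n)}=n^{O(r)}.$$

We divide the walk into *trials*. At the start $x$ of a trial, choose a vertex of least value within distance $3r$. It is the sink of the face that it spans with $x$, so (U2) gives a directed path to it of length at most $3r$. The trial succeeds if the walk follows this path, and it ends in failure at the first deviation. Whatever the past, it succeeds with probability at least $n^{-3r}$.

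Fix a face $F$. By Lemma 11, a successful trial with $F_x=F$ decreases $f$ by a positive amount that is at least an $(8n^2)^{-r}$ fraction of $f(x)-\min_Ff$. This difference is a nonnegative integer with $n^{O(1)}$ bits, and $f$ never increases along the walk. So there are at most $n^{O(r)}$ successful trials for each $F$, and $n^{O(r)}$ altogether. The expected number of trials is at most $n^{3r}$ times this bound, and each trial has at most $3r$ steps. □
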